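# Ordinary Smooth Deconvolution for Expanding Circle Maps: Faster Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the invariant density of an unknown $C^{s+1}$ expanding circle map, $s\ge2$, from one noisy orbit. The noise has a known positive density, ordinary smooth of integer order $\beta\ge2$. We show that the i.i.d. rate $n^{-2s/(2s+2\beta+1)}$ can always be improved by a power of $n$. For data on the circle, when $\beta\le s+2$ and an explicit condition holds, the local minimax exponent at the $r$-adic map is exactly $2s/(2s+2\beta+D)$. Here $D\in(0,1)$ is the correlation dimension of the posterior law of the initial state. The condition holds for each such noise once $r$ is large, and it cannot be dropped.

**Keywords:** Invariant Density, Expanding Map, Deconvolution, Minimax Lower Bound, Correlation Dimension.

## 1 Introduction

We consider a dynamical system on $\mathbb T=\mathbb R/\mathbb Z$ observed with measurement errors:
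$$X_{t+1}=\varphi(X_t),\qquad Y_t=X_t+\varepsilon_t \pmod 1,\qquad 0\le t<n. \tag{1.1}$$
The map $\varphi$ is unknown, and the target is its invariant density $f$.

Suppose that $f$ has $s$ derivatives and that the characteristic function of the noise decays like $|k|^{-\beta}$. For an i.i.d. signal, the optimal mean square error has order
$$n^{-2s/(2s+2\beta+1)} \tag{1.2}$$
(Fan, 1991). Blanke, Bosq and Guégan (2003, Corollary 4.1) give this rate, with $s=2$, for dynamical systems. Their example is the $r$-adic map $T(x)=rx \pmod 1$, and they judge their result against Fan's lower bound. That bound does not apply to a deterministic signal, so we ask what the optimal rate actually is.

For the noises and maps specified in Section 2, we obtain three answers.

- On each class of smooth expanding maps with fixed bounds, (1.2) can be improved by a power of $n$.
- If $\beta\le s+2$ and the noise is not too small in terms of $r$, the exact local minimax exponent at $T$ is obtained by replacing the $1$ in (1.2) with a fractal dimension $D$.
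- For Laplace noise of scale $r^{-a}$, $0<a<1$, and $s=2$, the local exponent tends as $r\to\infty$ to $4/(9-a)$ when $a\le2/3$, and to $4/(11-4a)$ when $a\ge2/3$. The i.i.d. value is $4/9$.

The upper bounds also hold for real-valued observations, since these may be reduced modulo 1. The lower bounds are proved for circular data only.

Section 2 describes the noises and the maps, and Section 3 defines $D$. Upper bounds are stated in Section 4 and lower bounds in Section 5. Section 6 contains the proofs.

## 2 Noises and maps

We write $e(u)=e^{2\pi iu}$, $\hat g(k)=\int g(u)e(-ku)\,du$, $\langle t\rangle=1+|t|$ and $\|g\|_{\rm Lip}=\|g\|_\infty+{\rm Lip}(g)$. The $C^s$ norm is the largest supremum norm of the derivatives of order at most $s$. The integers $s\ge2$ and $\beta\ge2$ are fixed. The following assumptions are in force throughout.

**Assumptions A2.1**

(i) *The $\varepsilon_t$ are i.i.d., independent of $X_0$, with a known density $\xi>0$ on $\mathbb T$.*

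(ii) *$\xi^{(\beta-2)}$ is Lipschitz and $\xi^{(\beta-1)}$ has bounded variation.*

(iii) *$|\hat\xi(k)|\ge c\langle k\rangle^{-\beta}$ for all $k\in\mathbb Z$, with $c>0$.*

Thus $|\hat\xi(k)|\asymp\langle k\rangle^{-\beta}$. After reduction modulo 1, these assumptions cover Gamma laws of integer shape $\beta$. They also cover the Laplace law of scale $\sigma$, for which $\beta=2$ and $\hat\xi(k)=(1+4\pi^2\sigma^2k^2)^{-1}$.

We use two classes of maps.

- For $\lambda>1$, $\mathcal E(\lambda,B)$ consists of the $C^{s+1}$ circle maps with $\varphi'\ge\lambda$ and $\|\varphi'\|_{C^s}\le B$.
- For an integer $r\ge2$ and $0<b\le1/2$, $\mathcal V_r(b)$ consists of the maps $\varphi(x)=rx+v(x)$ with $v$ periodic and $\|v\|_{C^{s+1}}\le b$. It is contained in $\mathcal E(3/2,r+1)$.

Each $\varphi\in\mathcal E(\lambda,B)$ has a unique invariant density $f$, and $\|f\|_{C^s}$ is bounded in terms of $\lambda,B,s$ (Krzyżewski, 1977; Baladi, 2000, Chapter 2). We take $X_0$ with density $f$. Since $f$ is bounded below, a bounded initial density would only change the constants in the upper bounds. The minimax risk on a class $\mathcal F$ is
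$$R_n(\mathcal F,x)=\inf_{\tilde f}\sup_{\varphi\in\mathcal F}{\rm E}\,(\tilde f-f(x))^2,$$
where $\tilde f$ ranges over functions of $Y_0,\dots,Y_{n-1}$.

Let $\Pi g(x)=\sum_{\varphi(u)=x}g(u)/\varphi'(u)$ be the transfer operator. Let $p_m^\varphi$ be the density of $(Y_0,\dots,Y_{m-1})$, and let $\pi_t$ be the conditional density of $X_t$ given $Y_0,\dots,Y_{t-1}$.

**Lemma 2.1**
*There are constants $C_0$, $C$ and $\theta<1$ such that, for all $\varphi\in\mathcal E(\lambda,B)$:*

(i) *$f$ and $\pi_t$ lie between $C_0^{-1/2}$ and $C_0^{1/2}$, and*
$$C_0^{-1}\le\frac{p^\varphi_{i+m}(y,y')}{p_i^\varphi(y)\,p_m^\varphi(y')}\le C_0; \tag{2.1}$$

(ii) *the conditional log-densities of $Y_t$ given $Y_0,\dots,Y_{t-1}$ and given $Y_{t-m},\dots,Y_{t-1}$ differ by at most $C\theta^m$;*

(iii) *$\|\Pi^mg-f\int g\|_\infty\le C\theta^m\|g\|_{\rm Lip}$.*

Estimates of this kind are known, see Liverani (1995) and Bröcker and Del Magno (2017). They replace assumption A4.2(iii) of Blanke, Bosq and Guégan. Read as a total variation bound, that assumption cannot hold here, because the law of $(X_i,X_j)$ is carried by a graph.

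## 3 Dimension of the posterior law

In this section $\varphi=T$, so that $f=1$, and we write $p_m=p_m^T$. The posterior density of $X_0$ after $m$ observations is
$$\rho_m(u)=\frac{\prod_{j<m}\xi(Y_j-r^ju)}{p_m(Y_0,\dots,Y_{m-1})},\qquad\rho_0=1 .$$
The density $p_m$ is invariant under the translations
$$(y_j)_j\mapsto(y_j+r^jz)_j,\qquad z\in\mathbb T. \tag{3.1}$$
It follows that
$$M_m:={\rm E}\,\|\rho_m\|_2^2=\int_{\mathbb T^m}\frac{(\xi^{\otimes m})^2}{p_m}. \tag{3.2}$$
Let $\xi^-$ and $\xi^+$ be the minimum and maximum over $y$ of $r^{-1}\sum_{j<r}\xi(y+j/r)$.

**Proposition 3.1**
*There is $D=D(\xi,r)\in(0,1)$ such that $M_m\asymp r^{m(1-D)}$. It satisfies*
$$\|\xi\|_2^2/\xi^+\le r^{1-D}\le\|\xi\|_2^2/\xi^-. \tag{3.3}$$
*Moreover ${\rm E}\sum_I(\int_I\rho_{m'})^2\asymp r^{-mD}$ uniformly in $m'\ge m$, where $I$ runs over the $r$-adic intervals of length $r^{-m}$.*

So two independent draws from the posterior law fall in the same $r$-adic interval of length $\delta$ with probability of order $\delta^D$. In this sense $D$ is a correlation dimension. Its positivity is in line with the impossibility of recovering chaotic orbits found by Lalley (1999) and Paulin, Jasra, Crisan and Beskos (2018).

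## 4 Upper bounds

### 4.1 Definition of the estimator

The deconvolution kernel estimator goes back to Stefanski and Carroll (1990). For dependent signals, Masry (1991) and Comte, Dedecker and Taupin (2008) recover the i.i.d. rates, and Kulik (2008) studies the effect of long memory. McGoff, Mukherjee, Nobel and Pillai (2015) prove consistency of maximum likelihood for noisy dynamical systems. For (1.1) with ordinary smooth noise, we know of no earlier rate faster than (1.2) and of no earlier matching lower bound.

Our estimator weights each observation by how well the next ones follow the orbit of $x$. The weight has conditional mean almost 1 when $X_t$ is near $x$, but a very small second moment. At $T$, the Cauchy–Schwarz inequality shows that the least second moment of such a weight on $m$ observations is $1/M_m$, as in Chapman and Robbins (1951).

Let $\mathcal F\subset\mathcal E(\lambda,B)$, and let $L$ bound $\varphi'$ on $\mathcal F$. The weights are built from a smooth function $G:\mathbb T^m\to\mathbb R$.

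**Assumptions A4.1**
*There are $\eta\in(0,1)$, $\kappa\in(0,1]$, $\tau>0$ and an integer $q>s/\eta$ such that:*

(i) *$H(z):={\rm E}\,G(z_1+\varepsilon_1,\dots,z_m+\varepsilon_m)=1+O(|z|^q)$ near $0$;*

(ii) *$C_0\int G(y-z)^2p_m^\varphi(y)\,dy\le L^{-\kappa m}$ whenever $\varphi\in\mathcal F$ and $z\in\mathbb T^m$ is within $\tau$ of an orbit segment of $\varphi$.*

Put $d=1-\kappa(1-\eta)\in(0,1)$ and $h=n^{-1/(2s+2\beta+d)}$. Let $\ell$ be the largest multiple of $m$ with $L^\ell\le h^{\eta-1}$.

The first half of the sample gives a pilot estimate of the map, in the spirit of Fan and Truong (1993). Let $A_k$ be the average of $e(Y_{t+1}-kY_t)$ over that half, and set
$$\tilde\Gamma(u)=\sum_{|k|\le1/h}\frac{A_k\,e(ku)}{\hat\xi(k)\hat\xi(-1)},\qquad\tilde\varphi=\frac{\arg\tilde\Gamma}{2\pi},\qquad x_j=\tilde\varphi^{\,j}(x).$$

Take a smooth $K$ supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $0<j<s$. Put $K_h(u)=h^{-1}K((u-x)/h)$, and define $W_h$ by $\hat W_h(k)=\hat K_h(k)/\hat\xi(-k)$. Then ${\rm E}\,W_h(u+\varepsilon_0)=K_h(u)$. Set
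$$Z_t=W_h(Y_t)\prod_{i<\ell/m}G\big((Y_{t+j}-x_j)_{im<j\le(i+1)m}\big). \tag{4.1}$$
The estimator $\tilde f_n(x)$ is the average of the $Z_t$ over the second half of the sample, projected onto $[0,C_0]$.

### 4.2 Rates of convergence

**Proposition 4.1**
*Under assumptions A4.1, uniformly in $\varphi\in\mathcal F$ and $x\in\mathbb T$,*
$${\rm E}\,(\tilde f_n(x)-f(x))^2=O\big(n^{-2s/(2s+2\beta+d)}\log n\big).$$

A crude choice of $G$ already beats (1.2).

**Theorem 4.1**
*For all $\lambda>1$ and $B$ there is $c>0$ such that, uniformly in $x$,*
$$R_n(\mathcal E(\lambda,B),x)=O\big(n^{-\frac{2s}{2s+2\beta+1}-c}\big).$$

Near the $r$-adic map we can take $G$ almost optimal.

**Theorem 4.2**
*For every $r\ge2$ and every $d>D$ there is $b>0$ such that, uniformly in $x$,*
$$R_n(\mathcal V_r(b),x)=O\big(n^{-2s/(2s+2\beta+d)}\big).$$

## 5 Lower bounds and exact exponents

Fix $x$. The lower and upper local minimax exponents at $T$ are
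$$\Theta_-=\lim_{b\to0}\liminf_{n\to\infty}\frac{-\log R_n(\mathcal V_r(b),x)}{\log n},\qquad\Theta_+=\lim_{b\to0}\limsup_{n\to\infty}\frac{-\log R_n(\mathcal V_r(b),x)}{\log n}.$$

**Theorem 5.1**
*Let $\beta\le s+2$ and $0<\alpha\le2\beta-3+D$. Suppose that, for some $\gamma\in(0,1]$,*
$$\sum_{k\in\mathbb Z}|\hat\xi(k)|^{2\gamma}<(\xi^-)^\gamma\,r^{1-\gamma\alpha}. \tag{5.1}$$
*Then for every $b$ there is $c>0$ such that, for all $x$ and all large $n$,*
$$R_n(\mathcal V_r(b),x)\ge c\,(n\log n)^{-2s/(2s+3+\alpha)}.$$

The proof uses only smooth conjugates of $T$. The bound therefore persists when the map is known to be one of them.

**Corollary 5.1**
*If $\beta\le s+2$ and (5.1) holds with $\alpha=2\beta-3+D$, then*
$$\Theta_-=\Theta_+=\frac{2s}{2s+2\beta+D}. \tag{5.2}$$
*Condition (5.1) holds with this $\alpha$ in each of the following cases:*

(1) *$\xi$ is any fixed density satisfying A2.1 and $r$ is large enough;*

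(2) *the noise is Laplace with $\sigma\ge2$, and $r\ge2$ is arbitrary;*

(3) *the noise is Laplace with $\sigma=r^{-a}$, $0<a<2/3$, and $r$ is large enough.*

In case (1), relation (3.3) gives
$$D=1-\frac{\log\|\xi\|_2^2+o(1)}{\log r}.$$
So the exponent of Blanke, Bosq and Guégan is optimal for no $r$. Yet, for circular data and $\beta\le s+2$, no larger exponent is valid for all $r$.

Our last result shows that some condition is needed for (5.2), and that the threshold $2/3$ in case (3) is sharp.

**Theorem 5.2**
*Let the noise be Laplace with $\sigma=r^{-a}$, $0<a<1$. As $r\to\infty$, we have $D\to1-a$, and both $\Theta_-$ and $\Theta_+$ tend to*
$$\frac{2s}{2s+\min(5-a,\;7-4a)} .$$

We do not determine the exponent for fixed $r$ outside the range of Corollary 5.1.

## 6 Proofs

Constants $c,C$ may depend on $\xi$, $s$, the class of maps and the fixed parameters of the estimator. They never depend on $n$.

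### 6.1 Proof of Lemma 2.1

Let $\mathcal C_A$ be the cone of positive functions whose logarithm is $A$-Lipschitz. Let $a_0$ bound ${\rm Lip}(\log\xi)+{\rm Lip}(\log\varphi')$. Inverse branches contract by $1/\lambda$. Hence $\Pi$ and the operators $g\mapsto\Pi(g\,\xi(y-\cdot))$ send $\mathcal C_A$ into $\mathcal C_{A'}$, where $A'=(A+a_0)/\lambda$. Fix $A$ with $A'<A$, and put $\delta=(A-A')/(A+A')$.

For $g_1,g_2\in\mathcal C_{A'}$, choose $t$ with $\max(tg_2/g_1)=\delta$. Then $g_1-tg_2\in\mathcal C_A$ and $g_1-tg_2\le\theta g_1$, with $\theta=1-\delta e^{-A'}$.

Now let $\mathcal L$ be a product of $m\ge1$ of the above operators, and let $g_1,g_2\in\mathcal C_A$. Perform this subtraction on the remainder after each operator. We obtain $t>0$ such that
$$(1-\theta^m)\mathcal Lg_1\le t\,\mathcal Lg_2\le\mathcal Lg_1. \tag{6.1}$$

In particular $\Pi^m1$ converges uniformly, so $f\in\mathcal C_A$. Also $\pi_t\in\mathcal C_A$, since it is proportional to some $\mathcal Lf$. This gives the bounds in (i) with $C_0=e^A$. Relation (2.1) follows from
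$$p^\varphi_{i+m}(y,y')=p_i^\varphi(y)\int\pi_i(u)\prod_{j<m}\xi(y'_j-\varphi^ju)\,du .$$
For (ii), apply (6.1) to $\pi_{t-m}$ and $f$. For (iii), apply it to $g+C\|g\|_{\rm Lip}$ and to a constant, each compared with $f$. ■

### 6.2 Proof of Proposition 3.1

By (2.1) and (3.2), $C_0^{-1}M_iM_m\le M_{i+m}\le C_0M_iM_m$. Fekete's lemma gives $M_m\asymp r^{m(1-D)}$ for some real $D$.

The function $\prod_{j\ge1}\xi(y_j-r^ju)$ has period $1/r$ in $u$. Therefore
$$\xi^-\le p_{m+1}(y_0,y')/p_m(y')\le\xi^+, \tag{6.2}$$
and (3.3) follows.

The variables $e(Y_j)$ are orthonormal. With $F(y)=m^{-1}\sum_je(y_j)$ we get
$$|\hat\xi(1)|^2=\Big|\int F\,\xi^{\otimes m}\Big|^2\le M_m\int|F|^2p_m=M_m/m .$$
Hence $M_m\to\infty$ and $D<1$.

Let $\rho^+_m$ be the posterior density built from $Y_i,\dots,Y_{i+m-1}$. Then
$$\rho_{i+m}(u)=\frac{p_i\,p_m}{p_{i+m}}\;\rho_i(u)\,\rho_m^+(r^iu), \tag{6.3}$$
where the scalar factor is controlled by (2.1). Since $|\xi^{(j)}|\le C\xi$ for $j<\beta$, Leibniz's rule gives
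$$|\rho_i^{(j)}|\le Cr^{ij}\rho_i,\qquad j\le\beta-1. \tag{6.4}$$
So $\rho_i$ varies by a bounded factor on intervals of length $r^{1-i}$. Also, $\rho_m^+(r^i\cdot)$ has integral $r^{-i}$ on every $r$-adic interval of length $r^{-i}$. These two facts prove the last assertion of the proposition.

They also show that, under $\rho_m$, each child of an $r$-adic interval of length greater than $r^{-m}$ receives at least a fraction $c$ of its mass. Hence $\|\rho_m\|_\infty\le Cr^m(1-c)^m$, and $D>0$. ■

### 6.3 Proof of Proposition 4.1

By (2.1), we may treat the two halves of the sample as independent, at the cost of a factor $C_0$ in the risk.

#### 6.3.1 Study of the pilot estimate

Let $\psi$ be real, with $\int\psi f=0$, $\|\psi\|_\infty\le2$ and $\|\psi\|_{\rm Lip}\le Cn$. Following Gordin (1969), put $\chi=\sum_{j\ge1}\Pi^j(f\psi)/f$. Its terms are bounded by $\min(2,Cn\theta^j)$, so $\|\chi\|_\infty\le C\log n$.

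The function $\psi_0=\psi+\chi-\chi\circ\varphi$ satisfies $\Pi(f\psi_0)=0$. Thus the $\psi_0(X_t)$ are reversed martingale differences. By Azuma's inequality, the average of $\psi(X_t)$ is $O(n^{-1/2}\log^2n)$ outside an event of probability $O(n^{-2})$.

Apply this to the centred real and imaginary parts of $e(\varphi(u)-ku)$. Given $X_0$, apply Hoeffding's inequality to $e(Y_{t+1}-kY_t)$, separately for even and odd $t$. Put $\Gamma=f\,e(\varphi)$. With probability $1-O(1/n)$, for all $|k|\le1/h$,
$$|A_k-\hat\xi(k)\hat\xi(-1)\hat\Gamma(k)|\le Cn^{-1/2}\log^2n .$$
Since $|\hat\Gamma(k)|\le C\langle k\rangle^{-2}$ and $2s+d>4$, we then have
$$\|\tilde\Gamma-\Gamma\|_\infty\le Ch^{-\beta-1}n^{-1/2}\log^2n+Ch\le Ch .$$
As $f$ is bounded below, $\|\tilde\varphi-\varphi\|_\infty\le Ch$. The exceptional event contributes $O(1/n)$ to the risk. From now on we fix such a $\tilde\varphi$.

#### 6.3.2 Study of the bias

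For $|u-x|\le h$ and $j\le\ell$, induction gives $|x_j-\varphi^j(u)|\le CL^jh\le Ch^\eta$. The noises are independent, so ${\rm E}(Z_t\mid X_0)=\psi(X_t)$, where
$$\psi(u)=K_h(u)\prod_iH\big((\varphi^j(u)-x_j)_{im<j\le(i+1)m}\big)=K_h(u)\big(1+O(\ell h^{q\eta})\big).$$
Since $q\eta>s$, we get ${\rm E}\,Z_t=f(x)+O(h^s)$.

#### 6.3.3 Study of the variance

We have $\ell=O(\log n)$ and $\|\psi\|_{\rm Lip}\le n^C$. At a lag $t>\ell$, the covariance of the $Z$'s equals that of $\psi(X_0)$ and $\psi(X_t)$. By Lemma 2.1(iii) it is at most $Cn^{2C}\theta^t$. We bound the covariances by ${\rm E}\,Z_t^2$ at lags up to a large multiple of $\log n$. An average $\bar Z$ of $n'$ consecutive terms then satisfies
$${\rm Var}\,\bar Z\le C\,({\rm E}\,Z_t^2+n^{-1})\,\frac{\log n}{n'}. \tag{6.5}$$

To bound ${\rm E}\,Z_t^2$, first integrate out $\varepsilon_t$. Then separate the blocks by (2.1) and use A4.1(ii). For large $n$ this gives
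$${\rm E}\,Z_t^2\le\|\xi\|_\infty\|W_h\|_2^2\,L^{-\kappa\ell}\le Ch^{-2\beta-1+\kappa(1-\eta)}=Ch^{-2\beta-d}.$$
The risk is therefore $O(h^{2s}+n^{-1}h^{-2\beta-d}\log n)$. ■

### 6.4 Proof of Theorem 4.1

Take a smooth $H_1:\mathbb T\to[0,1]$, equal to 1 near 0, with $\int H_1\le C_0^{-3/2}/4$. Let $G_1$ be the smooth function with ${\rm E}\,G_1(u+\varepsilon_0)=H_1(u)$. Put $G(y)=m^{-1}\sum_jG_1(y_j)$, where $m\ge4C_0\|G_1\|_\infty^2$.

Then $H=1$ near 0 and $0\le H\le1$. Conditioning on $X_0$ gives, for every $z$,
$$\int G(y-z)^2p_m^\varphi(y)\,dy\le\|f\|_\infty\int H_1+\frac{\|G_1\|_\infty^2}{m}\le\frac1{2C_0}.$$
So A4.1 holds with $L=B$, $\eta=1/2$ and $\kappa=\min(1,\log2/(m\log B))$. Proposition 4.1 applies with $d<1$. ■

### 6.5 Proof of Theorem 4.2

Fix a small $\eta>0$ and an integer $q>s/\eta$. Until $m$ is chosen, constants do not depend on $m$.

Take a smooth density $\tilde\xi$ with $|\log(\tilde\xi/\xi)|\le\eta$. Define $\tilde p_m$ from $\tilde\xi$ as $p_m$ is defined from $\xi$. Let $G_0$ be the multiple of $\tilde\xi^{\otimes m}/\tilde p_m$ with $\int G_0\,\xi^{\otimes m}=1$. By (3.2),
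$$G_0\le e^{4\eta m}\frac{\xi^{\otimes m}}{p_mM_m},\qquad\text{hence}\qquad\int G_0^2\,p_m\le\frac{e^{8\eta m}}{M_m}.$$

We now correct $G_0$ to obtain A4.1(i). Each partial derivative of order at most $q$ of $\tilde\xi^{\otimes m}$ is bounded by $C\tilde\xi^{\otimes m}$. The analogous bound holds for $\tilde p_m$, and therefore for $G_0$. So the function $H_0$ associated with $G_0$ has $H_0(0)=1$, and its partial derivatives at 0 up to order $q$ are bounded by $C$.

Let $Q$ be the Taylor polynomial of degree $q-1$ of $1/H_0$ in the local coordinates $\sin2\pi z_j$. It has at most $(m+1)^q$ monomials, with coefficients bounded by $C$. Let $G$ be the smooth real function whose associated $H$ is $QH_0$. It satisfies A4.1(i).

Multiplying $H$ by $e(\pm z_j)$ acts on $G$ in the $j$-th variable only. It shifts the Fourier coefficients and multiplies them by a ratio of two consecutive values of $\hat\xi$. This operator is bounded on $L^2(\mathbb T)$. Changing one coordinate alters $p_m$ by a factor of at most $\max\xi/\min\xi$, so the operator is also bounded on $L^2(p_m)$, uniformly in $m$. Consequently
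$$\int G^2p_m\le Cm^{2q}e^{8\eta m}/M_m .$$

Put $\kappa=1-D-9\eta/\log r$, which is positive for small $\eta$. By Proposition 3.1 we can fix $m$ such that $C_0\int G^2p_m<r^{-\kappa m}$.

On $\mathcal V_r(b)$ the operator $\Pi$ preserves $\mathcal C_{2b}$. Hence $f\to1$ and $p_m^\varphi\to p_m$ uniformly as $b\to0$. Orbit segments of $\varphi$ approach orbit segments of $T$, and translation by the latter preserves $p_m$. By continuity, A4.1(ii) holds with $L=r+b$ for small $b$ and $\tau$. Since $1-\kappa(1-\eta)\to D$ as $\eta\to0$, Proposition 4.1 concludes the proof. ■

### 6.6 Proof of Theorem 5.1

We first find many frequencies about which the data carry little information. We then perturb $T$ at those frequencies only. Expectations are taken under $T$, whose orbit we denote by $(U_t)$.

#### 6.6.1 Study of the spectrum of the posterior law

Put $w_m(k)={\rm E}\,|\hat\rho_m(k)|^2$. Since $\hat\rho_m(k)$ is a martingale in $m$, $w_m(k)$ increases to a limit $w(k)=w(-k)\le1$.

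The translation (3.1) preserves the law of the data and multiplies $\hat\rho_m(k)$ by $e(-kz)$. So the $\hat\rho_m(k)$ are orthogonal for distinct $k$. Take Fourier coefficients in (6.3), use (2.1), and let $m\to\infty$. We get
$$w(k)\le C_0\sum_lw_i(k-r^il)\,w(l). \tag{6.6}$$
For $i=1$ we may use (6.2) in place of (2.1), which gives
$$w(k)\le\frac1{\xi^-}\sum_l|\hat\xi(k-rl)|^2\,w(l). \tag{6.7}$$

We claim that, for every real $\omega$,
$$\sum_{|k-\omega|\le r^i}w_i(k)\le CM_i\,\langle\omega/r^i\rangle^{-2\beta}. \tag{6.8}$$

On an interval $I$ of length $r^{-i}$, the variation of $\rho_i^{(\beta-1)}$ is at most $Cr^{i(\beta-1)}\sup_I\rho_i$. Indeed, in Leibniz's formula for the measure $\rho_i^{(\beta)}$, the term in which factor $j<i$ takes all the derivatives has mass at most $Cr^{j(\beta-1)}\sup_I\rho_i$ on $I$. The other terms are bounded as in (6.4).

Let $\chi$ be a smooth probability density supported in $[-1/8,1/8]$. Its Fourier transform has modulus at least $1/2$ on $[-1,1]$. The function
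$$F(u)=\int_{\mathbb R}\rho_i(u+z/r^i)\,\chi(z)\,e(-\omega z/r^i)\,dz$$
has Fourier coefficients $\hat\rho_i(k)\hat\chi((\omega-k)/r^i)$. Integrating by parts $\beta$ times gives $|F(u)|\le C\rho_i(u)\langle\omega/r^i\rangle^{-\beta}$. Parseval's identity now proves (6.8).

#### 6.6.2 Choice of the frequencies

Set
$$J(k)=\sum_jw(j)\langle k/r-j\rangle^{2-2\beta}.$$
We split the sum according to the size of $|k/r-j|$ and apply (6.6) and (6.8). Since $r^{i(2-2\beta)}M_i\le Cr^{-i\alpha}$, this gives
$$J(k)\le C\sum_{i\ge0}r^{i(2-2\beta)}\sum_{|j-k/r|\le r^i}w(j)\le C\sum_{i\ge0}r^{-i\alpha}\sum_lw(l)\langle k/r^{i+1}-l\rangle^{-2\beta}. \tag{6.9}$$

We use fractional moments, a familiar device for multiplicative cascades (Kahane and Peyrière, 1976). Put
$$\mu=r^{-1}(\xi^-)^{-\gamma}\sum_k|\hat\xi(k)|^{2\gamma}.$$
Condition (5.1) says that $\mu<r^{-\gamma\alpha}$. It also forces $2\beta\gamma>1$.

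Raise (6.7) to the power $\gamma$ and use subadditivity. Let $k$ run over $r^j$ consecutive integers. For each fixed value of $k-rl$, the index $l$ then runs over $r^{j-1}$ consecutive integers. By induction from $w\le1$, the average of $w^\gamma$ over any $r^j$ consecutive integers is at most $\mu^j$.

Let $N=r^\nu$. Raise (6.9) to the power $\gamma$ and average over $N\le k<2N$. For $i<\nu$, the integer part of $k/r^{i+1}$ is uniform on $r^{\nu-i-1}$ consecutive integers. For $i\ge\nu$, we use $w\le1$. Since $\langle\cdot\rangle^{-2\beta\gamma}$ is summable,
$$\frac1N\sum_{N\le k<2N}J(k)^\gamma\le C\sum_{i<\nu}r^{-i\gamma\alpha}\mu^{\nu-i}+C\sum_{i\ge\nu}r^{-i\gamma\alpha}\le CN^{-\gamma\alpha}.$$
By Markov's inequality, there is a set $\mathcal S\subset[N,2N)$ of at least $N/2$ integers such that
$$J(k)\le CN^{-\alpha},\qquad k\in\mathcal S. \tag{6.10}$$

#### 6.6.3 The alternative map

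Let $N$ be the least power of $r$ above $(n\log n)^{1/(2s+3+\alpha)}$. For a small constant $\delta>0$, put
$$g(u)=\delta N^{-s-2}\sum_{k\in\mathcal S}\sin2\pi k(u-x),\qquad\Phi={\rm id}+g,\qquad\varphi=\Phi\circ T\circ\Phi^{-1}.$$
Then
$$\|g^{(j)}\|_\infty\le C\delta N^{j-s-1}\quad(j\le s+1),\qquad\|g\|_2^2\le N^{-2s-3}.$$
So $\varphi\in\mathcal V_r(b)$ if $\delta$ is small. Its stationary orbit is $X_t=\Phi(U_t)$. Since $g(x)=0$ and $g'(x)\ge\pi\delta N^{-s}$, its invariant density satisfies
$$f(x)=\frac1{1+g'(x)}\le1-\delta N^{-s}. \tag{6.11}$$

#### 6.6.4 Study of the divergence

Let $\mathcal K_m=\int p_m^\varphi\log(p_m^\varphi/p_m)$. In the chain rule for $\mathcal K_n$, each of the first $m$ terms is at most $\mathcal K_m$. By Lemma 2.1(ii), applied to both maps, each later term is within $C\theta^m$ of $\mathcal K_m-\mathcal K_{m-1}$. For a suitable $m\asymp\log n$ we therefore have
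$$\mathcal K_n\le n\mathcal K_m+1. \tag{6.12}$$

Put $\Delta_t=\xi(\varepsilon_t-g(U_t))/\xi(\varepsilon_t)-1$ and $\Lambda=\prod_{t<m}(1+\Delta_t)$. Write $Y=(Y_0,\dots,Y_{m-1})$. Then $p_m^\varphi/p_m={\rm E}(\Lambda\mid Y)$, so
$$\mathcal K_m\le{\rm E}\,\big({\rm E}(\Lambda-1\mid Y)\big)^2 .$$
We write $\Lambda-1=-S+V$, where $S=\sum_{t<m}g(U_t)(\xi'/\xi)(\varepsilon_t)$.

**Study of term $V$.** Given $U_0$, the $\Delta_t$ are independent and centred, and $|\Delta_t|\le C|g(U_t)|$. Hence
$${\rm E}\Big(\Lambda-1-\sum_t\Delta_t\Big)^2\le Cm^2\|g\|_\infty^2\|g\|_2^2 .$$
The variables $\Delta_t+g(U_t)(\xi'/\xi)(\varepsilon_t)$ are also independent and centred given $U_0$. By A2.1(ii), the quantity $\|\xi(\cdot-z)-\xi+z\xi'\|_2^2$ is $O(|z|^3)$ if $\beta=2$ and $O(z^4)$ if $\beta\ge3$.

Now $\|g\|_\infty\le CN^{-s-1}$ and $\alpha<2\beta-2\le2s+2$. When $\beta=2$ we also have $\alpha<s+1$. In all cases,
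$${\rm E}\,V^2\le CmN^{-\alpha}\|g\|_2^2. \tag{6.13}$$

**Study of term $S$.** We have ${\rm E}(S\mid Y)=\sum_{t<m}\sum_{|k|\in\mathcal S}\hat g(k)S_{t,k}$, where
$$S_{t,k}={\rm E}\big(e(kU_t)(\xi'/\xi)(\varepsilon_t)\mid Y\big)=\frac{\int\pi_t(u)\,\xi'(Y_t-u)\,e(ku)\,\rho^+(ru)\,du}{\int\pi_t(u)\,\xi(Y_t-u)\,\rho^+(ru)\,du}.$$
Here $\rho^+$ is the posterior density built from $Y_{t+1},\dots,Y_{m-1}$. The translation (3.1) multiplies $S_{t,k}$ by $e(kr^tz)$. The integers $kr^t$ are distinct, because $N\le|k|<2N$. So the $S_{t,k}$ are orthogonal.

The denominator of $S_{t,k}$ is bounded below. For the numerator, note that $\pi_t=\Pi^t\rho_t$. By (6.4), $|\pi_t^{(j)}|\le C\pi_t\le C$ for $j<\beta$. Hence $\zeta=\pi_t\,\xi'(Y_t-\cdot)$ has a derivative of order $\beta-2$ with uniformly bounded variation, and $|\hat\zeta(l)|\le C\langle l\rangle^{1-\beta}$.

The numerator equals $\sum_j\hat\rho^+(j)\hat\zeta(-k-rj)$. By (2.1), we may bound its second moment as if $\zeta$ and $\rho^+$ were independent. Orthogonality of the $\hat\rho^+(j)$ then gives ${\rm E}\,|S_{t,k}|^2\le CJ(|k|)$. By (6.10),
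$${\rm E}\,\big({\rm E}(S\mid Y)\big)^2\le CmN^{-\alpha}\|g\|_2^2. \tag{6.14}$$

Relations (6.12)–(6.14) give $\mathcal K_n\le Cn(\log n)N^{-2s-3-\alpha}+1\le C$. For two laws with bounded Kullback divergence, every estimator has, under one of them, a mean square error of at least a constant times the squared difference of the parameters (Tsybakov, 2009, Theorem 2.2). With (6.11), this gives $R_n(\mathcal V_r(b),x)\ge cN^{-2s}$. ■

### 6.7 Proof of Corollary 5.1

Theorems 4.2 and 5.1 give (5.2). It remains to check (5.1) in the three cases.

(1) Take $1/(2\beta)<\gamma<1/(2\beta-2)$. The left side of (5.1) is finite and does not depend on $r$. The right side tends to infinity, since $\alpha<2\beta-2$.

(2) For Laplace noise, $\xi^-=z/\sinh z$ and $\xi^+=z\coth z$, where $z=1/(2\sigma r)$. Take $\gamma=1/3$. The left side is at most $1+2(4\pi)^{-4/3}\sum_{k\ge1}k^{-4/3}<1.25$. Since $\alpha<2$, the right side exceeds $(\xi^-r)^{1/3}>1.99^{1/3}>1.25$.

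(3) For $\sigma=r^{-a}$ with $0<a<1$, we have $\xi^\pm\to1$ and $\|\xi\|_2^2\asymp r^a$. So $D\to1-a$ by (3.3). For fixed $\gamma>1/4$, the left side of (5.1) is $O(r^a)$. Taking $\gamma$ near $1/4$, we see that (5.1) holds for large $r$ as soon as
$$\limsup_{r\to\infty}\alpha<4(1-a). \tag{6.15}$$
For $\alpha=1+D\to2-a$, this means $a<2/3$. ■

### 6.8 Proof of Theorem 5.2

We have just seen that $D\to1-a$. By (6.15), Theorem 5.1 applies for large $r$ to any fixed positive $\alpha<\min(2-a,4-4a)$. This gives the required bound on $\Theta_+$. Theorem 4.2 gives $\liminf\Theta_-\ge2s/(2s+5-a)$.

It remains to reach the exponent $2s/(2s+7-4a)$. We do so by estimating the map itself. Let $r\ge3$ and $b=1/32$.

#### 6.8.1 Stability of the density

Let $\varphi,\tilde\varphi\in\mathcal V_r(b)$ have invariant densities $f,\tilde f$. Comparing inverse branches gives $\|\Pi\tilde f-\tilde f\|_\infty\le C\|\tilde\varphi-\varphi\|_{C^1}$. The powers of $\Pi$ are uniformly bounded on $L^\infty$. By Lemma 2.1(iii), for every $m$,
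$$\|\tilde f-f\|_\infty\le C\big(m\|\tilde\varphi-\varphi\|_{C^1}+\theta^m\big). \tag{6.16}$$

#### 6.8.2 Local moments

Let $\chi(u)=\chi_0(ru)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals 1 on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Differences of points of $\mathbb T$ are read in $[-1/2,1/2)$. For large $\ell$ and $z\in r^{-\ell}\mathbb Z$, put
$$h=(r-1)^{-\ell},\qquad\delta=h^{s+1}(r+1)^{-\ell},\qquad\Psi_z=\prod_{j<\ell}\chi(X_j-r^jz).$$
The *local moments* of $\varphi$ are the $(s+2)r^\ell$ numbers
$${\rm E}\,\Psi_z(X_0-z)^j\quad(0\le j\le s),\qquad{\rm E}\,\Psi_z(X_1-rz).$$
We claim that, if the local moments of $\varphi$ and $\tilde\varphi$ differ by at most $3\delta$, then
$$\|\tilde\varphi-\varphi\|_{C^1}\le Ch^s. \tag{6.17}$$

On lifts, let $u_z=\lim_j\varphi^{-j}(r^jz)$. Then $|\varphi^j(u_z)-r^jz|\le b/(r-1)\le1/(16r)$ for all $j$. The images under $\varphi^\ell$ of consecutive points $u_z$ differ by 1, so these points are at most $h$ apart.

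By expansion, $\Psi_z=0$ unless $|X_0-u_z|\le h$. Also $\Psi_z=1$ when $|X_0-u_z|\le(r+1)^{-\ell}/16$. Hence $\delta\le Ch^{s+1}{\rm E}\,\Psi_z$.

Let $P$ and $\tilde P$ be the laws of the two orbits, weighted by $\Psi_z$ and normalised. The means of $(X_0-z)^j$ and of $X_1-rz$ under $P$ and $\tilde P$ agree within $Ch^{s+1}$. Under each law, $X_0$ stays in an interval of length $2h$. The case $j=1$ therefore shows that $|X_0-u_z|\le Ch$ under $\tilde P$ as well.

Let $Q$ be the Taylor polynomial of degree $s$ of $\varphi$ at $u_z$. The variable $X_1-Q(X_0)$ is a combination of the above variables with bounded coefficients. It is $O(h^{s+1})$ under $P$, and it equals $(\tilde\varphi-\varphi)(X_0)+O(h^{s+1})$ under $\tilde P$.

By the intermediate value theorem, $|\tilde\varphi-\varphi|\le Ch^{s+1}$ at some point within $Ch$ of each $u_z$. Since $\tilde\varphi-\varphi$ is bounded in $C^{s+1}$, Lagrange interpolation at $s+1$ such points, at mutual distances of order $h$, gives (6.17).

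#### 6.8.3 Estimation of the local moments

Each local moment is the mean of a product of $\ell$ functions of one coordinate. Apply $1-\sigma^2\partial^2$ to each factor and evaluate it at the corresponding $Y_j$. This gives an unbiased statistic. Since $\sigma r\ge1$, each new factor has squared $L^2$ norm at most $C_1(\sigma r)^4/r$, where $C_1\ge1$ depends only on $s$.

As ${\rm Lip}(\log\xi)\le1/\sigma\le r$, we may take $A=3$ in Section 6.1. Thus $p_\ell^\varphi\le5^\ell$, and each statistic has second moment at most $(5C_1\sigma^4r^3)^\ell$. Choose the largest $\ell$ with
$$(5C_1\sigma^4r^3)^\ell\,\delta^{-2}\le n/\log^4n. \tag{6.18}$$
In particular $r^\ell\le n$.

Cut the sample into $k=\lceil\log n\rceil$ consecutive parts of equal length, and average each statistic on each part. The argument for (6.5) applies to these averages. By Chebyshev's inequality, each of them errs by more than $\delta$ with probability at most $1/\log n$, for large $n$. By (2.1), the median of the $k$ averages does so with probability at most $(2C_0)^k(\log n)^{-k/2}=O(n^{-2})$.

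Fix a $C^1$-dense sequence in $\mathcal V_r(b)$. Let $\tilde\varphi$ be its first element whose local moments are all within $2\delta$ of the medians, or $T$ if there is none. Local moments are continuous in the map, by (6.16). So, with probability $1-O(1/n)$, such an element exists and (6.17) holds.

By (6.16) again, the invariant density of $\tilde\varphi$ has mean square error $O(h^{2s}\log^2n+1/n)$ at $x$. Finally, (6.18) gives
$$\lim_{n\to\infty}\frac{\log n}{\log(1/h)}=2s+7-4a+O(1/\log r).$$
Letting $r\to\infty$ completes the proof. ■
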